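\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Kset}{\mathcal K}
\newcommand{\Fset}{\mathcal F}
\newcommand{\Gset}{\mathcal G}
\newcommand{\Bset}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Radv}{R_{\mathrm{adv}}}
\newcommand{\Rfix}{R_{\mathrm{fix}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title{Adversarial Bandit Optimization with Globally Bounded Perturbations\\ Reduces to One Fixed Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

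\begin{abstract}
We study adversarial bandit optimization in which each loss is a member of a known class plus an arbitrary perturbation, and the sup-norms of the perturbations sum to at most $C$. Lower bounds for this problem are usually proved by repeating one function. We show that this loses almost nothing, for every convex set of functions that contains zero. With $K$ actions, noisy feedback and failure probability $\gamma\le\min\{1/8,1/K\}$, the minimax regrets for adaptive adversaries and for one fixed function satisfy
\[
\Rfix\le\Radv\le O(\sqrt{\ln T})\bigl(\Rfix+\sqrt{T\ln(1/\gamma)}\bigr).
\]
The hidden constant is absolute, and an explicit one-round quantity determines both regrets to the same accuracy. The coefficient of $C$ transfers up to a factor arbitrarily close to one, without knowledge of $C$. For exact feedback, we prove a converse to the online-to-offline conversion.

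We also show where the equivalence stops. It fails polynomially at constant confidence. It also fails if the budget is charged only at the played actions: for some classes a fixed function then costs $\tO(\sqrt T+C)$, while a sequence costs $\Omega(\sqrt{TC})$.
\end{abstract}

\section{Introduction}

Bandit optimization is a game of $T$ rounds on an action set $\Kset$. In round $t$ an adversary fixes a loss function $f_t$, the learner picks $y_t\in\Kset$, and only $f_t(y_t)$ is revealed, possibly with noise. The learner wants to keep the regret
\[
\Reg=\sum_{t=1}^T f_t(y_t)-\min_{u\in\Kset}\sum_{t=1}^T f_t(u)
\]
small. On a large action set this requires structure, and a structural model is rarely exact.

\citet{cheng26a} consider losses that are linear up to perturbations of total size $C$. They state an upper bound of $\tO(d\sqrt T+d\sqrt{TC}+dC)$ in dimension $d$. Their lower bound, $2C$, comes from black-box optimization of a single function. They point out the gap between the two problems, and they ask about other loss classes and about regimes between the stochastic and the adversarial one.

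These questions have a common core. An adversary may change the losses, react to the learner, and spend its budget in bursts. \emph{How much stronger is it than an adversary that repeats one function with error $C/T$?} We answer this without assuming linear, convex or smooth losses. We only assume that the unperturbed losses range over a convex set of functions that contains zero. Our contributions are as follows, with $K=|\Kset|$.

\begin{enumerate}
\item At failure probability $1/K$ or less, the two minimax regrets agree up to a factor $O(\sqrt{\ln T})$ and the usual fluctuation term. Both are given by a one-round formula (Theorem~\ref{thm:main} and Corollary~\ref{cor:equiv}). No factor depends on the class, the dimension or the budget. To our knowledge this is new even for $C=0$.

\item A fixed-function bound $a\sqrt T+\kappa C$ implies an adversarial bound $(1+\xi)\kappa C+\tO(a\xi^{-2}\sqrt{T\ln K})$ for every $\xi\in(0,1]$, with $C$ unknown (Theorem~\ref{thm:sharp}). Similarly, any black-box optimizer that uses exact evaluations yields an adversarial bandit algorithm with essentially the same error per round (Theorem~\ref{thm:query}).

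\item Two hypotheses cannot be dropped. If perturbations are charged only where the learner plays, a $\sqrt{TC}$ term can be necessary for sequences although it is unnecessary for fixed functions (Theorem~\ref{thm:played}). At constant confidence there is a polynomial gap even without perturbations (Theorem~\ref{thm:conf}).
\end{enumerate}

\subsection{Relation to the work of Cheng, Hatano and Takimoto}

Our budget is that of Definition~1 in \citet{cheng26a}, with a general class in place of linear functions. Their earlier paper \citep{cheng25} bounds the perturbation in every round. That model lies between our two problems, so Corollary~\ref{cor:equiv} also shows that per-round and global bounds are essentially equally hard.

Their description of the protocol can also be read as charging the adversary only at the played points. Theorem~\ref{thm:played} separates the two readings. We use none of their results in our proofs.

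\section{Related Work}

For linear losses, \citet{liu24} prove $\tO(d\sqrt T+\sqrt d\,C)$ regret under a known sup-norm budget, using different algorithms for the stochastic and adversarial cases. This already rules out the $\Omega(dC)$ lower bound conjectured by \citet{cheng26a} for that budget. The factor $\sqrt d$ arises for a single function \citep{lsw20}. When the budget is charged at the played actions, \citet{digu26} obtain $\tO(d\sqrt T+dC)$, again the stochastic rate. Our results show that the first coincidence is an instance of a general law, while the second is not. \citet{jin23} adapt to an unknown corruption level in an adversarial setting by model selection.

\citet{cheng26b} treat perturbations of smooth convex losses, and \citet{bakhtiari26} obtain $\tO(d^{3/2}\sqrt T)$ regret for unperturbed convex losses. Offline optimization of approximately convex functions is studied by \citet{belloni15}, \citet{singer15} and \citet{risteski16}. \citet{nie23} turn robust offline algorithms into stochastic bandit algorithms.

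\subsection{Comparison to Decision-Estimation Coefficients}

The closest general result is due to \citet{frss22}. They bound adversarial regret from above by the Decision-Estimation Coefficient (DEC) of the convex hull of the class, at the price of a factor involving $\ln K$. Their lower bound uses a localized DEC and lacks this factor. \citet{fgh23} remove localization in the stochastic setting by means of a constrained DEC, and \citet{chen24} and \citet{chen25} develop this theory further. These characterizations leave a gap governed by a cardinality or a covering number. They allow more general observations than we do.

Our work relates to this line as follows.
\begin{enumerate}
\item \textbf{The algorithm is borrowed.} It is exploration-by-optimization \citep{ls20,lg21}, in the high-probability form of \citet{frss22}. We add a penalty for the perturbation.

\item \textbf{The cardinality gap closes.} Our lower bound grows with $\ln(1/\gamma)$ and meets the upper bound at $\gamma=1/K$. It combines a high-confidence change of measure, as in \citet{gl16}, with early stopping, as in \citet{fgh23}. Our one-round quantity is a relative of the constrained DEC.

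\item \textbf{No localization or growth condition remains.} We obtain all scales from a single fixed-function algorithm by rescaling its input. Mixing over scales is a familiar device \citep{abe99,be16}. Here it also handles the bursts that a global budget permits.
\end{enumerate}

\section{Preliminaries}

This section fixes notation and defines the two problems that we compare.

\subsection{Notation}

The set $\Kset$ has $K\ge2$ elements, $T\ge3$, and $\Bset=[-1,1]^{\Kset}$. For a distribution $\mu$ on $\Kset$, write $\mu(f)=\sum_y\mu(y)f(y)$ and $\|f\|_\mu^2=\mu(f^2)$. The letter $c$ denotes absolute positive constants, and $\tO$ hides powers of $\ln T$.

\subsection{Problem Setting}

Let $\Gset\subseteq\Bset$ be a closed convex set with $0\in\Gset$. Examples are bounded linear, convex or submodular functions, and balls of function spaces. Put
\[
\dist(f)=\min_{g\in\Gset}\|f-g\|_\infty,
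\qquad
\Fset_\epsilon=\{f\in\Bset:\dist(f)\le\epsilon\}.
\]
The function $\dist$ is convex and at most $1$ on $\Bset$, and $\dist(f/k)\le\dist(f)/k$ for $k\ge1$.

\begin{definition}[$C$-approximate sequence]
A sequence $f_1,\dots,f_T\in\Bset$ is \emph{$C$-approximate} if $\sum_t\dist(f_t)\le C$.
\end{definition}

An adaptive adversary chooses $f_t$ as a function of the first $t-1$ rounds. The learner observes $z_t\in[-2,2]$ with conditional mean $f_t(y_t)$. Exact feedback is a special case. The learner can always round $z_t$ to a sign $b_t$, equal to $+1$ with probability $\frac12+\frac{z_t}4$. This sign has law $P_{f_t}(\cdot\mid y_t)$, where
\[
P_f(b\mid y)=\tfrac12+\tfrac14\,b f(y)\in\bigl[\tfrac14,\tfrac34\bigr].
\]
Thus \emph{one-bit feedback}, $z_t=2b_t$, is the hardest case. A direct calculation gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(P_h(\cdot\mid y)\,\|\,P_f(\cdot\mid y)\bigr)
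\le\chi^2\bigl(P_h(\cdot\mid y)\,\|\,P_f(\cdot\mid y)\bigr)
\le\tfrac13\bigl(f(y)-h(y)\bigr)^2 .
\end{equation}

\begin{definition}[Minimax regrets]
$\Radv(T,C,\gamma)$ is the infimum of all $H$ for which some learner with one-bit feedback has $\Prob(\Reg>H)\le\gamma$ against every adaptive adversary that generates a $C$-approximate sequence. $\Rfix(T,C,\gamma)$ is the same quantity for constant sequences $f_1=\dots=f_T\in\Fset_{C/T}$.
\end{definition}

Infinite action sets are handled by nets. If every action has a net point at which all $g\in\Gset$ differ from it by at most $1/T$, then playing on the net adds at most $2C+1$ to the regret.

\section{Main Results}

We first present the algorithm and the one-round quantity, and then state the theorems.

\subsection{Penalized exploration-by-optimization}

The algorithm keeps a distribution $q$ on $\Kset$. In each round it chooses a sampling distribution $p$ and an update rule $r$, where $r(\cdot\mid y,b)$ is the next value of $q$ after action $y$ and sign $b$. Given $\lambda>0$ and a continuous convex function $\phi:\Bset\to[0,\infty)$, define
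\[
\Psi_q(p,r;f,u)=p(f)-f(u)-\phi(f)
+16\lambda\Bigl(\sum_{y,b}p(y)P_f(b\mid y)\frac{q(u)}{r(u\mid y,b)}-1\Bigr).
\]

\begin{algorithm}[h]
\caption{Penalized exploration-by-optimization}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\lambda$, $\phi$.
\State Let $q_1$ be uniform on $\Kset$.
\For{$t=1,\dots,T$}
\State Choose strictly positive $(p_t,r_t)$ minimizing $\max_{f\in\Bset,\,u\in\Kset}\Psi_{q_t}(p,r;f,u)$ to within $1/T$.
\State Play $y_t\sim p_t$ and round the feedback to a sign $b_t$.
\State Set $q_{t+1}=r_t(\cdot\mid y_t,b_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Test strength]\label{def:I}
For $D>0$ and $\epsilon\ge0$, let
\[
I(D,\epsilon)=\inf_{h\in\Bset}\ \max_{\mu:\ \mu(h)\le\min h+D}\ \
\inf_{f\in\Fset_\epsilon:\ \min f\le\min h-D}\ \|f-h\|_\mu^2,
\]
where $\inf\emptyset=\infty$. A maximizing distribution $\mu$ is called a \emph{$(D,\epsilon)$-test} for $h$.
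\end{definition}

The maximum is attained because the inner infimum is upper semicontinuous in $\mu$. A test costs at most $D$ per round if the loss is $h$. It distinguishes $h$ from every admissible function whose minimum is lower by at least $D$.

\begin{theorem}\label{thm:main}
Let $C_0\ge0$, $0<\gamma_0\le1/8$ and $\Lambda=\ln(1/\gamma_0)$. Define
\[
D^*=\inf\Bigl\{D>0:\ I(D,C_0/T)\ge\frac{\Lambda}{2T}\Bigr\},
\qquad V=TD^*+\sqrt{T\Lambda}.
\]
\begin{enumerate}
\item[(a)] $V\le3\bigl(\Rfix(T,C_0,\gamma_0)+\sqrt{T\Lambda}\bigr)$.
\item[(b)] For every $\gamma\in(0,1)$ there are parameters for which Algorithm~\ref{alg} satisfies, against every adaptive adversary and with probability at least $1-\gamma$,
\[
\Reg\le cV\left(\sqrt{\Bigl(1+\frac{\ln(K/\gamma)}{\Lambda}\Bigr)\ln T}
+\frac{\sum_t\dist(f_t)}{C_0+\sqrt{T\Lambda}}\right).
\]
\end{enumerate}
\end{theorem}

In (b) the actual perturbation $\sum_t\dist(f_t)$ is arbitrary and unknown to the learner. Taking $C_0=C$ and $\gamma_0=\gamma$ gives the equivalence.

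\begin{corollary}\label{cor:equiv}
For every $\Gset$, $T$, $C$ and $\gamma\le\min\{1/8,1/K\}$, with $\Lambda=\ln(1/\gamma)$ and $V$ defined at $C_0=C$,
\[
\frac V3\ \le\ \Rfix(T,C,\gamma)+\sqrt{T\Lambda}\ \le\ \Radv(T,C,\gamma)+\sqrt{T\Lambda}\ \le\ c\sqrt{\ln T}\;V .
\]
\end{corollary}

The coefficient of $C$ transfers almost exactly.

\begin{theorem}\label{thm:sharp}
Let $a\ge1$ and $\kappa>0$, and suppose that $\Rfix(T,C,1/8)\le a\sqrt T+\kappa C$ for all $C\ge0$. For all $\xi\in(0,1]$ and $\gamma\in(0,1)$ there are parameters for which Algorithm~\ref{alg} satisfies, against every adaptive adversary and with probability at least $1-\gamma$,
\[
\Reg\le(1+\xi)\,\kappa\sum_t\dist(f_t)+\frac{ca}{\xi^2}\sqrt{T\ln T\,\ln(K/\gamma)} .
\]
\end{theorem}

The case $C_0=0$ of Theorem~\ref{thm:main} needs only an algorithm for one \emph{unperturbed} function. If that algorithm has regret $a\sqrt T$ with probability $7/8$, where $a\ge1$, we obtain
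\begin{equation}\label{eq:additive}
\Reg\le ca\bigl(\sqrt{T\ln T\,\ln(K/\gamma)}+C\bigr).
\end{equation}
So no such class needs a $\sqrt{TC}$ term under the sup-norm budget. We give two examples, with $d\le T$.

\emph{Linear losses.} A net with $\ln K=O(d\ln T)$ exists. The algorithm of \citet{abbasi11} has regret $\tO(\sqrt{dT(d+\Lambda)})$ on a fixed linear function, with probability $1-e^{-\Lambda}$. Theorem~\ref{thm:main} with $\Lambda=3d$ gives
\[
\Reg=\tO\bigl(d\sqrt T+\sqrt{dT\ln(1/\gamma)}+\sqrt d\,C\bigr).
\]
This is the rate of \citet{liu24}, with $C$ unknown, deduced from a result about unperturbed stochastic bandits.

\emph{Lipschitz convex losses on the unit ball.} \citet{agarwal13} obtain regret $\mathrm{poly}(d,\ln T)\sqrt T$ for a fixed function with high probability. Rounding their actions to a net changes the law of the signs by $O(T^{-1/2})$ in total variation, by \eqref{eq:kl}. Hence \eqref{eq:additive} gives $\mathrm{poly}(d,\ln(T/\gamma))(\sqrt T+C)$, with no smoothness assumption.

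\subsection{Analysis}

The proof has three steps. First, we run a fixed-function algorithm on an arbitrary reference function $h$, which need not be close to $\Gset$. Its actions must form a good test, because otherwise it would overlook a better function with probability more than $\gamma_0$.

Second, we apply this to $h/k$. The resulting test tolerates $k$ times the perturbation and costs $k$ times as much, but it is $k^2$ times as informative. If we use it with probability proportional to $1/k$, its cost does not grow with $k$, and its information is still proportional to the regret at stake. This is why a burst of size $k$ costs only $k$ times as much as an ordinary round.

Third, Algorithm~\ref{alg} converts the resulting one-round inequality into a regret bound. It needs information of order $\ln(K/\gamma)$. The first step supplies information of order $\ln(1/\gamma_0)$, and the two match when $\gamma_0=\gamma\le1/K$.

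\section{Proof}

This section establishes the properties of tests, proves one lemma for each of the three steps, and deduces the theorems. Throughout the section, $\ell=\ln(2K^2/\gamma)$.

\subsection{Test strength}

\begin{lemma}\label{lem:scale}
$I(D,\epsilon)$ is nondecreasing in $D$. For $k\ge1$ and $s\ge0$,
\[
I(kD,k\epsilon)\ge k^2I(D,\epsilon),
\qquad
\sqrt{I(D+s,\epsilon+s)}\ge\sqrt{I(D,\epsilon)}-s .
\]
\end{lemma}

\begin{proof}
Increasing $D$ allows more distributions $\mu$ and fewer functions $f$, which gives monotonicity.

Fix $h$, and let $\mu$ be a $(D,\epsilon)$-test for $h/k$. Then $\mu(h)\le\min h+kD$. If $f\in\Fset_{k\epsilon}$ and $\min f\le\min h-kD$, then $f/k\in\Fset_\epsilon$ and $\min(f/k)\le\min(h/k)-D$. Hence $\|f-h\|_\mu^2\ge k^2I(D,\epsilon)$.

Now let $\mu$ be a $(D,\epsilon)$-test for $h$. Let $f\in\Fset_{\epsilon+s}$ satisfy $\min f\le\min h-D-s$. The segment from $f$ to a nearest point of $\Gset$ contains some $f'\in\Fset_\epsilon$ with $\|f-f'\|_\infty\le s$. Then $\min f'\le\min h-D$, so
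$\|f-h\|_\mu\ge\|f'-h\|_\mu-s\ge\sqrt{I(D,\epsilon)}-s$.
\end{proof}

\subsection{Useful lemmas}

\begin{lemma}[Algorithms yield tests]\label{lem:test}
Let $\Lambda\ge\ln8$. Suppose that a learner with one-bit feedback has $\Prob(\Reg>H)\le e^{-\Lambda}$ on every constant sequence from $\Fset_\epsilon$. Then
\[
I(D,\epsilon)\ge\frac{\Lambda}{2T}
\qquad\text{for}\qquad
D=\frac{H+2+\sqrt{T\Lambda}}{T}.
\]
\end{lemma}

\begin{proof}
Fix $h\in\Bset$. Write $\Prob_h$ for the law of the interaction when every loss is $h$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ such that
\[
\sum_{i\le t}\bigl(h(y_i)-\min h\bigr)\le TD .
\]
The summands are nonnegative, so the event $\{t\le\tau\}$ is determined by $y_1,\dots,y_t$. Let $\mu$ give each action $y$ the mass $\frac1T\E_h|\{t\le\tau:y_t=y\}|$, and put the remaining mass on a minimizer of $h$. Then $\mu(h)\le\min h+D$.

Suppose that some $f\in\Fset_\epsilon$ has $\min f\le\min h-D$ and $\|f-h\|_\mu^2<\Lambda/(2T)$. Put
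\[
Q=\sum_{t\le\tau}\bigl(f(y_t)-h(y_t)\bigr)^2,\qquad A=\{Q<\Lambda\}.
\]
Then $\E_hQ<\Lambda/2$, so $\Prob_h(A)>1/2$.

Every round contributes nonnegative regret for the fixed function $f$. On $A$, the Cauchy--Schwarz inequality therefore gives
\[
\sum_{t\le T}\bigl(f(y_t)-\min f\bigr)
\ge\sum_{t\le\tau}\bigl(h(y_t)-\min h+D\bigr)-\sqrt{TQ}
>TD-2-\sqrt{T\Lambda}=H .
\]
Here the middle sum is at least $TD$ if $\tau=T$, and it exceeds $TD-2$ if $\tau<T$. Hence $\Prob_f(A)\le e^{-\Lambda}$.

The event $A$ depends only on the transcript stopped at $\tau$. By the chain rule and \eqref{eq:kl}, the divergence between the laws of that transcript under $h$ and under $f$ is at most $\E_hQ/3<\Lambda/6$. By data processing it is at least
\[
\Prob_h(A)\ln\frac1{\Prob_f(A)}-\ln2\ge\frac\Lambda2-\ln2 .
\]
This forces $\Lambda<\ln8$, a contradiction.
\end{proof}

\begin{lemma}[Mixing the scales]\label{lem:mix}
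Let $\Delta,\epsilon,I_0>0$ satisfy $I(\Delta,\epsilon)\ge I_0$. Let $\xi\in(0,1]$ and $0<w\le\xi/2$. Let $J$ be the number of integers $j\ge0$ with $(1+\xi)^j\Delta\le2$, and set
\[
\lambda=\frac{2\Delta}{wI_0},\qquad
\phi(f)=(1+Jw)\Delta+(1+\xi)\frac\Delta\epsilon\,\dist(f).
\]
Then for every $h\in\Bset$ there is a distribution $p$ such that
\begin{equation}\label{eq:one}
p(h)-\min f\le\phi(f)+\lambda\|f-h\|_p^2\qquad\text{for all }f\in\Bset .
\end{equation}
\end{lemma}

\begin{proof}
Put $k_j=(1+\xi)^j$. For $0\le j<J$, let $\mu_j$ be a $(k_j\Delta,k_j\epsilon)$-test for $h$. Let $p$ give weight $w/k_j$ to $\mu_j$ and the remaining weight to a minimizer of $h$. This is possible because $\sum_jw/k_j\le w(1+\xi)/\xi\le1$. Each test contributes at most $w\Delta$ to $p(h)-\min h$, so
\[
p(h)-\min h\le Jw\Delta .
\]

It remains to bound $D=\min h-\min f$, which is at most $2$. If $D\le\Delta$, we are done. Otherwise there is $j<J$ with $k_j\Delta\le D<(1+\xi)k_j\Delta$. If $\dist(f)>k_j\epsilon$, then $D\le(1+\xi)(\Delta/\epsilon)\dist(f)$. If $\dist(f)\le k_j\epsilon$, then Lemma~\ref{lem:scale} gives
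\[
\lambda\|f-h\|_p^2\ge\lambda\,\frac w{k_j}\,k_j^2I_0=2k_j\Delta\ge D .\qedhere
\]
\end{proof}

The next lemma is the argument of \citet{frss22} with a penalty added. We give a complete proof.

\begin{lemma}[From one round to $T$ rounds]\label{lem:exo}
Suppose that for every $h\in\Bset$ some $p$ satisfies \eqref{eq:one}. Then, against every adaptive adversary and with probability at least $1-\gamma$, Algorithm~\ref{alg} has
\[
\Reg\le\sum_t\phi(f_t)+16\lambda\ell+\sqrt{2T\ell}+1 .
\]
\end{lemma}

\begin{proof}
We first show that $\inf_{p,r}\max_{f,u}\Psi_q\le0$ for every $q$.

Use the variables $p$ and $m(u,y,b)=p(y)r(u\mid y,b)$. They range over a convex set, and $\Psi_q$ is convex in them because $p(y)/r(u\mid y,b)=p(y)^2/m(u,y,b)$. Let the maximizer choose a distribution $\nu$ on $\Kset$ and functions $f_u\in\Bset$, with payoff $\sum_u\nu(u)\Psi_q(p,r;f_u,u)$. This does not change the maximum. The variables $(\nu(u),\nu(u)f_u)_u$ range over a compact convex set. The payoff is continuous and concave in them, because the perspective of $\phi$ is convex. By the minimax theorem \citep{sion58}, we may choose $(p,r)$ after seeing $\nu$ and $(f_u)$.

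Let $h=\sum_u\nu(u)f_u$, and take $p$ from \eqref{eq:one}. Write $v(y)=\sum_u\nu(u)(f_u(y)-h(y))^2$. Since $\sum_u\nu(u)p(f_u)=p(h)$,
\begin{equation}\label{eq:first}
\sum_u\nu(u)\bigl(p(f_u)-f_u(u)-\phi(f_u)\bigr)\le\lambda\,p(v).
\end{equation}
Fix $y$, and let $M$ be the $K\times2$ matrix with entries $M_{ub}=\sqrt{\nu(u)P_{f_u}(b\mid y)}$. Choose $r(u\mid y,b)$ proportional to $\sqrt{q(u)}\,M_{ub}$. Then
\begin{equation}\label{eq:second}
\sum_{u,b}\nu(u)P_{f_u}(b\mid y)\frac{q(u)}{r(u\mid y,b)}
=\|M^\top\sqrt q\,\|_2^2\le1-\det(M^\top M).
\end{equation}
The inequality holds because $\sqrt q$ is a unit vector and the two eigenvalues of $M^\top M$ sum to one, so that the smaller one is at least their product. By Jensen's inequality for the off-diagonal entry,
\[
\det(M^\top M)\ge P_h(1\mid y)P_h(-1\mid y)-\sum_u\nu(u)P_{f_u}(1\mid y)P_{f_u}(-1\mid y)=\frac{v(y)}{16}.
\]
Now \eqref{eq:first} and \eqref{eq:second} show that the payoff is at most zero. Any zero entries of $p$ and $r$ are removed by mixing in the uniform distribution with a weight that tends to zero. This proves the claim.

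Fix $u\in\Kset$. Let $X_t=q_t(u)/q_{t+1}(u)$, and let $\bar X_t$ be its conditional mean given the past and $f_t$. The algorithm ensures $\Psi_{q_t}(p_t,r_t;f_t,u)\le1/T$. Since $1-x\le-\ln x$,
\begin{equation}\label{eq:step}
p_t(f_t)-f_t(u)\le\phi(f_t)+\frac1T-16\lambda\ln\bar X_t .
\end{equation}
The product $\prod_tX_t/\bar X_t$ has mean one, and $\prod_tX_t=q_1(u)/q_{T+1}(u)\ge1/K$. By Markov's inequality, $\prod_t\bar X_t\ge\gamma/(2K^2)=e^{-\ell}$ with probability at least $1-\gamma/(2K)$. We sum \eqref{eq:step} over $t$ and take a union bound over $u$. Finally, Azuma's inequality gives $\sum_t(f_t(y_t)-p_t(f_t))\le\sqrt{2T\ell}$ with probability at least $1-\gamma/2$.
\end{proof}

Together, Lemmas~\ref{lem:mix} and~\ref{lem:exo} show that $I(\Delta,\epsilon)\ge I_0$ implies, with probability at least $1-\gamma$,
\begin{equation}\label{eq:master}
\Reg\le T\Delta\Bigl(1+Jw+\frac{32\,\ell}{wTI_0}\Bigr)
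+(1+\xi)\frac\Delta\epsilon\sum_t\dist(f_t)+\sqrt{2T\ell}+1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:test} gives $TD^*\le\Rfix(T,C_0,\gamma_0)+2+\sqrt{T\Lambda}$. Since $\sqrt{T\Lambda}\ge2$, part (a) follows.

For (b), put $s=\sqrt{\Lambda/(8T)}$. By the definition of $D^*$ and monotonicity, $I(D^*+s,C_0/T)\ge4s^2$. Since $D^*+2s\le V/T$, Lemma~\ref{lem:scale} gives $I(V/T,\,C_0/T+s)\ge s^2$. We rescale by $k=\sqrt{1+\ell/\Lambda}$ and obtain $I(\Delta,\epsilon)\ge I_0$ for
\[
\Delta=\frac{kV}T,\qquad\epsilon=k\Bigl(\frac{C_0}T+s\Bigr),\qquad I_0=\frac{\ell}{8T}.
\]
Take $\xi=1$ and $w=1/(2\sqrt{\ln T})$. Since $\Delta\ge T^{-1/2}$, we have $J\le c\ln T$. Then \eqref{eq:master} yields
\[
\Reg\le ckV\sqrt{\ln T}+\frac{2V}{C_0+\sqrt{T\Lambda/8}}\sum_t\dist(f_t)+\sqrt{2T\ell}+1 .
\]
The claim follows from $\sqrt{T\ell}\le kV$ and $\ell\le3\ln(K/\gamma)$.
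\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $C_0=5a\sqrt T/(\xi\kappa)$ and $H=a\sqrt T+\kappa C_0+1$. Then $H+2+\sqrt{T\ln8}\le(1+\xi)\kappa C_0$. Lemma~\ref{lem:test} with $\Lambda=\ln8$ therefore gives
\[
I\bigl((1+\xi)\kappa C_0/T,\ C_0/T\bigr)\ge1/T .
\]
Rescaling by $\sqrt\ell$ gives $I(\Delta,\epsilon)\ge\ell/T$ for $\epsilon=\sqrt\ell\,C_0/T$ and $\Delta=(1+\xi)\kappa\epsilon$. Note that $\sqrt T\le T\Delta\le10a\sqrt{T\ell}/\xi$, and hence $J\le c(\ln T)/\xi$. With $w=\xi/(2\sqrt{\ln T})$, inequality \eqref{eq:master} gives
\[
\Reg\le(1+\xi)^2\kappa\sum_t\dist(f_t)+\frac{ca}{\xi^2}\sqrt{T\ell\ln T}.
\]
Replacing $\xi$ by $\xi/3$ completes the proof.
\end{proof}

\subsection{Application to black-box optimization}

We now allow the offline algorithm to see exact values and to ignore the cost of its queries. An \emph{$(N,\epsilon,\rho)$-optimizer} is a possibly randomized algorithm that evaluates $f$ exactly at $N$ adaptively chosen points. For every $f\in\Fset_\epsilon$, with probability at least $1/2$, one of these points must have value at most $\min f+\rho$.

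A bandit algorithm with exact feedback whose regret is at most $\rho T$ with probability $1/2$, on all $C$-approximate sequences, is a $(T,C/T,\rho)$-optimizer. This is the conversion used by \citet{cheng26a}. The following theorem reverses it, with a polynomial loss in the number of rounds.

\begin{theorem}\label{thm:query}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that an $(N,\epsilon,\omega(\epsilon))$-optimizer exists for every $\epsilon>0$. Let $C\ge0$, let $\delta,\gamma\in(0,1)$, and let $T\ge cN\delta^{-5}\ln(K/\gamma)$. Then Algorithm~\ref{alg}, suitably tuned, satisfies
\[
\frac{\Reg}T\le\omega\Bigl(\frac CT+\delta\Bigr)+\delta
\]
with probability at least $1-\gamma$ against every adaptive adversary that generates a $C$-approximate sequence.
\end{theorem}

\begin{proof}
Put $s=\delta/4$ and $m=\lceil1/s\rceil+1\le2/s$. Fix $h\in\Bset$. For $1\le j\le m$, run the optimizer for $\epsilon=js$ on $h$, and let $\mu_j$ be the law of a uniformly chosen query. Let $p$ give weight $s/m$ to each $\mu_j$ and weight $1-s$ to a minimizer of $h$. Then $p(h)\le\min h+2s$.

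Given $f\in\Bset$, choose $j\le m$ with $\dist(f)+s\le js\le\dist(f)+2s$. If $\|f-h\|_{\mu_j}^2\ge s^2/(2N)$, then
\[
p(h)-\min f\le2\le\lambda\|f-h\|_p^2\qquad\text{for }\lambda=8N/s^4 .
\]
Otherwise, with probability more than $1/2$, every query of the run on $h$ satisfies $|f-h|\le s$. Let $f'(y)$ be the point of $[f(y)-s,f(y)+s]$ nearest to $h(y)$. Then $f'\in\Fset_{js}$, and $f'=h$ wherever $|f-h|\le s$. So there is a random seed for which the runs on $h$ and $f'$ coincide and the run on $f'$ succeeds. It follows that
\[
\min h\le\min f'+\omega(js)\le\min f+s+\omega\bigl(\dist(f)+2s\bigr).
\]

Let $\bar\omega\ge\omega$ be a nondecreasing affine function that equals $\omega$ at $C/T+2s$. We have proved \eqref{eq:one} with the convex penalty $\phi(f)=3s+\bar\omega(\dist(f)+2s)$. On a $C$-approximate sequence,
\[
\sum_t\phi(f_t)\le T\bigl(3s+\omega(C/T+2s)\bigr).
\]
The remaining terms in Lemma~\ref{lem:exo} sum to at most $sT$ by the assumption on $T$.
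\end{proof}

\section{Lower bounds}

This section shows that the equivalence depends on how the budget is charged and on the confidence level.

\subsection{Budgets charged at the played actions}

\begin{definition}[Played-point budget]
The adversary chooses $g_t\in\Gset$. After seeing $y_t$, it replaces the mean of the feedback by $g_t(y_t)+\sigma_t\in[-1,1]$, subject to $\sum_t|\sigma_t|\le C$. The learner knows $C$, and regret is measured on the functions $g_t$.
\end{definition}

With one-bit feedback, Theorem~\ref{thm:main} gives a general bound in this model too. Let $\Prob$ be the law of the interaction. Let $\Prob_0$ be its law when the adversary uses the same strategy but the signs are drawn from the unperturbed means. Since $\sum_t\sigma_t^2\le2C$, inequality \eqref{eq:kl} gives $\E_0(d\Prob/d\Prob_0)^2\le e^{2C/3}$. Hence $\Prob(A)^2\le e^{2C/3}\Prob_0(A)$ for every event $A$. We apply Theorem~\ref{thm:main}(b) with $C_0=0$, $\gamma_0=1/8$ and failure probability $\gamma^2e^{-2C/3}$. With probability at least $1-\gamma$,
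\begin{equation}\label{eq:played}
\Reg\le c\bigl(\Rfix(T,0,1/8)+\sqrt T\bigr)\sqrt{\bigl(C+\ln(K/\gamma)\bigr)\ln T}.
\end{equation}
The resulting $\sqrt{TC}$ term cannot be removed in general, even when it can be removed for fixed functions.

\begin{theorem}\label{thm:played}
Let $1\le C\le T/16$. There is a class $\Gset$ with $K\le2\sqrt T+1$ for which the following hold under played-point budget $C$.
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1)$, some learner with one-bit feedback has, on every constant sequence and with probability at least $1-\gamma$,
\[
\Reg\le c(\ln T)^3\bigl(\sqrt{T\ln(T/\gamma)}+C\bigr).
\]
\item[(b)] Every learner, even with exact feedback, has $\Reg\ge\sqrt{TC}/16$ with probability at least $3/8$ against some adversary that fixes $g_1,\dots,g_T$ in advance.
\end{enumerate}
\end{theorem}

For $C=\sqrt T$ the two rates are $\tO(\sqrt T)$ and $\Omega(T^{3/4})$. The proof of (a) also works with budget zero, so \eqref{eq:played} shows that (b) is tight up to logarithms.

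\begin{proof}
Let $m=\lfloor\sqrt{T/C}\rfloor$. The actions are a default $x_0$, arms $x_1,\dots,x_m$, and markers $x'_1,\dots,x'_m$. For $1\le i,j\le m$ put
\[
g_i^\pm(x_0)=0,\qquad
g_i^\pm(x_j)=\one\{j<i\}\pm\tfrac14\one\{j=i\},\qquad
g_i^\pm(x'_j)=\one\{j\le i\}.
\]
Let $\Gset$ be the convex hull of these functions and $0$.

\emph{Proof of (b).} Use $m$ phases of $n=\lfloor T/m\rfloor\ge\sqrt{TC}-1$ rounds, followed by zero losses. First consider the unperturbed sequence that uses $g_i^+$ in phase $i$. Let $N_i$ count the plays of $x_i$ in phase $i$. The regret is at least $\frac14\sum_iN_i$. If $\sum_iN_i\ge mC/2$ with probability at least $1/2$, we are done, because $mC/8\ge\sqrt{TC}/16$.

Otherwise, with probability more than $1/2$, fewer than $m/4$ indices have $N_i>2C$. Hence some fixed $i$ satisfies $\Prob(N_i\le2C)\ge3/8$. Change phase $i$ to $g_i^-$ and all later losses to zero. Add $\sigma_t=1/2$ to the first $\lfloor2C\rfloor$ plays of $x_i$ in phase $i$. Couple the two runs. On the event $N_i\le2C$ they agree until the end of phase $i$. The learner's total loss is then at least $-C/2$, while that of $x_i$ is $-n/4$. The regret is at least $n/4-C/2\ge\sqrt{TC}/16$.

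\emph{Proof of (a).} Fix $g\in\Gset$. Put $W_j=g(x'_j)$ and $W_{m+1}=0$. The sequence $(W_j)$ is nonincreasing, and $g(x_j)\ge W_{j+1}-W_j/4$. Write $\min g=-G$, where $0\le G\le1/4$.

If $G>0$, some arm $x_{j^*}$ is optimal, and $G+W_{j^*+1}\le W_{j^*}/4$. Write $\delta_r=2^{-r}$, and let $\delta_{r^*}$ be the smallest such number that is at least $G+W_{j^*+1}$. Then
\begin{equation}\label{eq:jump}
G\le\delta_{r^*},\qquad W_j>2\delta_{r^*}\ \text{ for }j\le j^*,\qquad W_j\le\delta_{r^*}\ \text{ for }j>j^* .
\end{equation}
Thus the markers reveal the optimal arm at some scale that is no smaller than its gain.

A \emph{batch of level $s$} plays one action
\[
n_s=\bigl\lceil512\,\delta_s^{-2}\ln(2T/\gamma)+8C/\delta_s\bigr\rceil
\]
times and averages the feedback. The perturbations shift the average by at most $\delta_s/8$. By Azuma's inequality, with probability at least $1-\gamma$ every completed batch is accurate to within $\delta_s/4$. We work on this event.

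The learner runs stages $r=0,1,\dots$ until time runs out. It keeps a list of candidates, initially $\{x_0\}$, and a number $M_r$, with $M_0=0$. To \emph{measure} an action in stage $r$, it runs batches of levels $s=0,\dots,r$. It stops early if an average is at least $M_r+5\delta_s$, and it returns the last average. Stage $r$ has two steps.
\begin{enumerate}
\item Call a marker high if its measurement is at least $\frac32\delta_r$. Run binary search for the last high marker. If the search returns an index $j$, add $x_j$ to the candidates.
\item Measure every candidate. Let $M_{r+1}$ be the minimum of $0$ and these measurements.
\end{enumerate}

We show by induction that $|M_r+G|\le\delta_r$, and that if $G>0$, then $x_{j^*}$ is added in stage $r^*$. The first claim holds for $r=0$. Assume that it holds for $r$.

Suppose first that $r=r^*$. A marker measured up to level $r$ is high exactly when $j\le j^*$, by \eqref{eq:jump}. A marker stopped at a level $s<r$ has average at least $M_r+5\delta_s\ge3\delta_s$. It is therefore high, and its true value exceeds $2\delta_r$, so $j\le j^*$. The search thus returns $j^*$.

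For any $r$, after the first step either some candidate is optimal, or $r<r^*$ and $G\le\delta_r/2$. An action of value at most $-G+\delta_r/2$ is never stopped early. In both cases $M_{r+1}\le-G+\delta_r/2$. In the other direction, a measurement that stops early is at least $M_r+5\delta_s\ge-G$, and any other is at least $-G-\delta_r/4$. Hence $|M_{r+1}+G|\le\delta_{r+1}$, which completes the induction.

In each completed stage $r$, an optimal candidate or $x_0$ reaches level $r$. The stage thus lasts at least $4^r$ rounds, and there are $O(\ln T)$ stages. Each stage has $O(\ln T)$ measurements, and each measurement has $O(\ln T)$ batches.

An action $x$ that reaches a level $s\ge1$ in stage $r$ satisfies $g(x)+G\le\delta_r+\frac{21}4\delta_{s-1}\le12\delta_s$. The bound $12\delta_s$ is trivial for $s=0$. So each batch contributes regret at most
\[
12\,\delta_s\min\{n_s,T\}\le c\bigl(\sqrt{T\ln(T/\gamma)}+C\bigr).\qedhere
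\]
\end{proof}

\subsection{Constant confidence}

\begin{theorem}\label{thm:conf}
For every sufficiently large $T$, with $B=\lfloor T^{1/4}\rfloor$, there is a class with $K=2^{B+1}$ such that
\[
\Rfix(T,0,1/8)=\tO\bigl(B^{1/6}\sqrt T\bigr),
\qquad
\Radv(T,0,1/8)\ge c\sqrt{BT}.
\]
\end{theorem}

\begin{proof}
Let $\Kset=\{0,\dots,2^B-1\}\times\{1,2\}$ and $\Delta=\frac12\sqrt{B/T}$. Let $\Gset$ be the convex hull of $0$ and the functions
\[
g_i^\pm(x,1)=\pm\Delta\,\one\{x\ge i\},\qquad g_i^\pm(x,2)=\one\{x\ge i\},\qquad1\le i<2^B .
\]

For the lower bound we use the threshold construction of \citet{bps09}. There are $B$ phases of $n=\lfloor T/B\rfloor$ rounds, followed by zero losses. The adversary keeps a dyadic interval, initially the whole range. In each phase it repeats $g_i^\pm$, where $i$ splits the interval into halves and the sign is a fresh fair coin. It then keeps the better half. The last remaining point gives an action that is optimal in every round.

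Within a phase, no action is optimal for both signs, and every suboptimal action has gap at least $\Delta$. By \eqref{eq:kl}, the divergence between the two signs over a phase is at most $4n\Delta^2/3\le1/3$. By Pinsker's inequality, each play is suboptimal with probability at least $(1-1/\sqrt6)/2>1/4$. So with probability more than $1/8$, at least $nB/8$ plays are suboptimal. The regret is then at least $\Delta nB/8\ge c\sqrt{BT}$.

Now fix $g\in\Gset$. The function $W(x)=g(x,2)\in[0,1]$ is nondecreasing, and
\[
|g(x,1)-g(x',1)|\le\Delta\,|W(x)-W(x')| .
\]
Since $g(0,1)=0$, some action $(x^*,1)$ is optimal. Put $\theta=B^{-1/3}$. For each multiple $v$ of $\theta$ in $[-2\theta,1]$, run binary search on $W$ with threshold $v$, using $O(\theta^{-2}\ln T)$ samples per comparison. With probability at least $15/16$, all estimates are accurate to within $\theta$. Each search then returns $x_v\in\{0,\dots,2^B\}$ with
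\[
W(x_v-1)<v+\theta,\qquad W(x_v)\ge v-\theta,
\]
where $W(-1)=-\infty$ and $W(2^B)=\infty$. The searches take $O(B\theta^{-3}\ln T)=\tO(\sqrt T)$ rounds.

For the threshold with $W(x^*)-2\theta<v\le W(x^*)-\theta$, we get $x_v\le x^*$ and $W(x_v)>W(x^*)-3\theta$. So $(x_v,1)$ is within $3\theta\Delta$ of optimal. We finish by running a standard finite-armed stochastic bandit algorithm on the $O(1/\theta)$ actions $(x_v,1)$ with $x_v<2^B$. With probability at least $7/8$, the total regret is
\[
\tO\bigl(\sqrt{T/\theta}\bigr)+3\theta\Delta T=\tO\bigl(B^{1/6}\sqrt T\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

For every convex set of losses that contains zero, with noisy feedback and at high confidence, one fixed function is nearly the hardest instance of adversarial bandit optimization with a global sup-norm budget. Upper bounds for this problem can therefore be obtained from stochastic bandit algorithms or black-box optimizers. The principle fails for played-point budgets and at constant confidence.

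Our guarantees are statistical. Algorithm~\ref{alg} solves a convex program with $O(K^2)$ variables in each round, so it is not efficient on exponentially large nets. We do not know whether the factor $\sqrt{\ln T}$ in Corollary~\ref{cor:equiv} is necessary. It also remains open to characterize the classes for which a played-point budget has an additive cost.

\end{document}
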